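# When Rents Are Enough: The Exact Scope of Two-Stage Audit Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that scores applicants can also audit the features they fake. Ebrahimi and Franceschetti showed that, under linear costs and for a population without ties, the classifier matters to the audit only through one gaming rent per feature, so the design can be done in two stages. We determine how far this reduction extends. Among separable convex costs, with at least two fakeable features and one that can only be improved, the rents are sufficient if and only if gaming costs are linear, or all costs are powers with a common exponent for improvement. No assumption on ties is needed. For all other costs in this class, no continuous statistic of the same dimension can replace the rents. When honest improvement is affordable, the rents still determine the audit needed for deterrence up to a factor that we compute exactly. We then show that under linear costs the complexity of the second stage is governed by the number $k$ of gaming technologies. Budgeted deterrence with unit values takes time $n^{O(k)}$ for any number of features, and this exponent is optimal in order under the Exponential Time Hypothesis. Crediting caught gamers makes the problem NP-hard already for $k=1$. These results answer three complexity questions left open in the original work.

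## 1 Introduction

Applicants who know how they are scored can earn a better score or fake one. Consider a lender that uses a credential, reported income, and reported assets, and that can verify the last two. Each report creates a *rent*: the amount an applicant saves by being able to inflate it. Ebrahimi and Franceschetti [EF] proved that the distribution of these rents, together with honest prices, penalties and labels, is all the lender needs to know about its classifier when it chooses an audit.

However, their theorem assumes linear costs, under which nobody gains from faking two features at once. If a small exaggeration is easy and a large one is hard, an applicant may inflate both reports a little. With $m$ fakeable features there are then $2^m$ ways to game, and it is unclear whether $m$ rents describe them. Even for linear costs, the theorem does not say whether the resulting audit problem can be solved efficiently. We address both questions.

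*Paper overview and contributions.* Our main result (Theorem 5.1) turns the rent-sufficiency theorem [EF, Theorem 5.4] into a characterization. Rents are sufficient for two families of costs. In the first, gaming is linear and improvement is arbitrary. In the second, costs are powers, and each gaming channel may have its own exponent. Outside these families, every continuous summary with $m$ coordinates fails. For deterrence alone, the rents remain accurate up to the sharp factor $r^{-1}\ln\frac1{1-r}$, where $r$ bounds the ratio of the honest price to the loss from being caught (Theorem 5.2).

We next study the second stage under linear costs. The exact algorithm in [EF] for a capped budget is exponential in $m$. Three cases are left open there: a common gaming technology, the outcome objective under a cap, and the outcome objective with a per-unit inspection cost. We show that the first is polynomial for unit values, as is the case of any fixed number of technologies (Theorem 6.1). The other two are NP-hard even with one technology (Theorem 6.2).

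*A key takeaway.* A rent measures the value of one channel used alone. It determines the value of channels used together when combining them is pointless, or when the cost curves look the same at every scale.

*Summary of contributions.* (i) We characterize the costs for which rents are sufficient, and remove the non-degeneracy assumption. (ii) We give a sharp deterrence guarantee for the remaining costs. (iii) We give an algorithm for the second stage, with matching hardness results.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 contain the results, and Section 7 discusses their limits. Every proof sketched in the main text is given in full in the appendices.

## 2 Related work

*Strategic classification.* Costly manipulation of a classifier was formalized in [HMPW], and the distinction between improvement and gaming was developed in [KR, MMH]. These models have no audit instrument.

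*Audits in strategic classification.* Audits of agents are studied in [EDV, E+]. Das, Yu and Zhang [DYZ] compute audits of reported types under pessimistic equilibrium selection. Chou and Yang [CY] audit shared documents when gains from manipulation add across documents. In our setting the channels are substitutes, and their interaction is the main issue. The model, the rent profile and the decomposition over gaming supports are due to [EF]. To our knowledge, their theorem is the only earlier sufficiency result for this model.

*Sufficiency and pricing.* Theorem 5.1 is analogous to the Darmois–Koopman–Pitman theorem, in which a low-dimensional sufficient statistic forces a functional form; see [BP]. Power functions arise for a related reason in Bergson's theorem on additive homothetic utility [Bu].

The second stage resembles unit-demand pricing. Our algorithm uses the single-crossing argument of screening theory [MR] and a price-rounding device attributed to Nisan [CHK]. Pricing algorithms are known for product valuations [CDGZ] and for items in a few ordered categories [CRTT]. With one technology, deterrence is close to the enclosure problems of [AKM]. The additional difficulty here is that several technologies rank the same channels differently and share one budget. Our parameterized lower bound adapts the complementation idea behind the hardness of bisection [GJS].

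## 3 Model

*Agents and movement.* We use the model of [EF]. Features in $\mathcal I\ne\varnothing$ can be improved, and the $m$ features in $\mathcal G$, called channels, can be faked. The two sets may overlap. The classifier $(w,\theta)$ has positive weights on both. A type $t$ with features $x_t^0$ is initially rejected if its gap $g_t=\theta-\langle w,x^0_t\rangle$ is positive. We omit $t$ when possible.

Improving feature $i$ by $u$ costs $c_i^I\phi_i(u)$, and faking feature $j$ by $u$ costs $c_j^G\psi_j(u)$. Costs add across features. The unit costs are positive and may vary with the type. The *shapes* $\phi_i,\psi_j:[0,\infty)\to[0,\infty)$ are fixed, convex, strictly increasing, and zero at zero.

It is convenient to measure movement in shares of the gap. With $\beta_l=g/w_l$, put

$$
h_j(s)=c^G_j\psi_j(\beta_js),\qquad f(s)=\min\Big\{\sum_{i\in\mathcal I}c^I_i\phi_i(\beta_is_i):\ s_i\ge0,\ \sum_i s_i=s\Big\}.
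$$

These functions are convex and strictly increasing. The price of acceptance when faking is allowed on $S\subseteq\mathcal G$ is

$$
\Phi(S)=\min\Big\{f(s_0)+\sum_{j\in S}h_j(s_j):\ s\ge0,\ s_0+\sum_{j\in S}s_j=1\Big\}.
$$

The honest price is $\Phi_I=\Phi(\varnothing)$, and the *rent* of channel $j$ is $D_j=\Phi_I-\Phi(\{j\})$.

*The audit profile.* The firm announces $p\in[0,1]^m$. A fake with support $S$ is caught with probability $P_S=1-\prod_{j\in S}(1-p_j)$. Acceptance is worth $u_+>0$, abstention is worth $0$, and being caught loses $\Delta_t\ge u_+$. We hold penalties fixed; the results apply to each penalty the firm might choose.

*The firm's objective.* Let $y,y^I\in\{0,1\}$ be the labels before and after the cheapest honest improvement. As in the proof of [EF, Theorem 5.4], an abstainer scores $1-y$, an improver scores $y^I$, and a gamer scores $1$ if caught and $0$ otherwise. An initially accepted type scores $y$. Agents break ties in the firm's favor. The firm's value $\Pi(w,\theta,p)$ is the expected score minus an inspection cost $K(p)$.

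*Standing conditions.* We refer to three conditions on the shapes.

- **(Lin)** All shapes are linear.
- **(LinG)** All $\psi_j$ are linear.
- **(Iso)** There are $a,b_j\ge1$ with $\phi_i(u)\propto u^a$ for all $i$ and $\psi_j(u)\propto u^{b_j}$ for all $j$.

**Example 3.1 (Running instance).** Let $f(s)=s$, $u_+=1$ and $\Delta=2$. Income and assets both have the shape $\psi(u)=u+9(u-1)^+$. One applicant has $(c^G_j,\beta_j)=(0.6,1)$ on both channels, and another has $(0.1,2)$. Both have rents $(0.4,0.4)$, but their prices for using both channels are $0.6$ and $0.2$. The audit $p=(0.2,0.2)$ deters the first. The second fakes both reports, since $0.2+0.36\cdot2<1$.

## 4 Agents' best responses

We need two facts about rents, and a description of the firm's payoff that remains valid at ties.

**Lemma 4.1 (Channels are substitutes).**

(i) For $j\notin S$, we have $0\le\Phi(S)-\Phi(S\cup\{j\})\le D_j$.

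(ii) With the other parameters fixed, each value of $D_j$ in $(0,\Phi_I)$ arises from exactly one $c_j^G$. This unit cost depends continuously on that value and on the other parameters.

*Proof.* (i) The first inequality is immediate. For the second, take an optimal split for $S\cup\{j\}$ and move the share $s_j$ to honest improvement. Since $s_0+s_j\le1$ and $f$ is convex, the cost rises by

$$f(s_0+s_j)-f(s_0)-h_j(s_j)\le f(1)-f(1-s_j)-h_j(s_j)\le D_j.$$

(ii) As a minimum of nondecreasing affine functions of $c_j^G$, the price $\Phi(\{j\})$ is concave and nondecreasing. It tends to $0$ as $c_j^G\to0$. It tends to $\Phi_I$ as $c_j^G\to\infty$, because the optimal faked share tends to zero. Hence it is strictly increasing while below $\Phi_I$. It is jointly continuous in all parameters, so its inverse is too. ∎

**Lemma 4.2 (Support prices determine the payoff).** The firm's expected score from a rejected type is a Borel function of $\big((\Phi(S))_S,\Delta,y,y^I,p\big)$.

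*Proof.* Give abstention the price $u_+$ and the score $1-y$. Give each $S$ the price $\Phi(S)+P_S\Delta$, with score $P_S$ if $S\neq\varnothing$ and $y^I$ otherwise. We claim that the firm receives the largest score among the cheapest options.

Every best response corresponds to a cheapest option. Conversely, a cheapest $S$ is realized by a move with some support $S'\subseteq S$, and minimality forces $P_{S'}=P_S$. The move has the score assigned to $S$ unless $S'=\varnothing\ne S$. In that case its score is $y^I\ge0=P_S$. ∎

## 5 The firm's audit allocation

*When rents are sufficient.* A *summary* is a continuous map $T$ from the positive parameters $(c^I,c^G,\beta)$ of a rejected type to $\mathbb R^m$. Its *profile* $\nu^T_{w,\theta}$ is the population law of $(\Phi_I,T,\Delta,y,y^I)$, where $\Phi_I$ and $T$ are set to zero for initially accepted types. The summary is *sufficient* if a single functional $\Psi$ satisfies

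$$\Pi(w,\theta,p)=\Psi(\nu^T_{w,\theta},p)$$

for all populations, classifiers and audits. Thus $\Psi$ may depend on the shapes, $u_+$ and $K$. Like the functional in [EF], it has no separate access to the unit costs.

**Theorem 5.1 (Exact scope of rent-sufficiency).** Consider the following statements.

(a) The shapes satisfy (LinG) or (Iso).

(b) The rent vector $D=(D_j)_j$ is sufficient.

(c) Some summary is sufficient.

Then (a) ⇒ (b) ⇒ (c). In particular, under (a), every population admits the two-stage design

$$\sup_{w,\theta,p}\Pi=\sup_{w,\theta}\ \sup_p\Psi(\nu^D_{w,\theta},p).$$

If $m\ge2$ and $\mathcal I\not\subseteq\mathcal G$, the three statements are equivalent.

*Proof sketch.* Under (a), all $2^m$ support prices can be recovered from $(\Phi_I,D)$. For the converse, invariance of domain shows that if any summary is sufficient, then the rents determine the price of each pair of channels. We then add a channel of vanishing value, once with and once without a second channel present. The ratio of the two savings is a ratio of values of the conjugate $\psi_j^*$. It cannot depend on scale, which forces $\psi_j$ to be a power. If one of these powers is nonlinear, the same ratio yields a differential equation that determines the honest cost curve. The full proof is in Appendix B. ∎

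Under (Lin), our $D_j$ is the positive part of the rent in [EF, Theorem 5.4], so our profile is a function of theirs. Their theorem therefore follows from (a) ⇒ (b), without its non-degeneracy hypothesis. Under (Iso), agents may improve and fake on every channel at once, yet $m$ rents still suffice.

*Deterrence under general costs.* When exact sufficiency fails, the firm may still want to audit by rents. Suppose honest improvement is affordable. Say that $p$ *deters* a type if improvement is a best response, and that $p$ *covers* the type if $p_j\Delta\ge D_j$ for all $j$. Under the budget $\sum_j\kappa_jp_j\le B$, with $\kappa_j>0$, let $\mathrm{Det}(B)$ and $\mathrm{Cov}(B)$ be the largest masses that can be deterred and covered. The second depends only on the rent profile.

**Theorem 5.2 (Sharp approximate sufficiency).** Let $r\in(0,1)$, and suppose that $\Phi_I\le\min\{u_+,r\Delta\}$ for every type. Put $\chi=r^{-1}\ln\frac1{1-r}$. For arbitrary shapes, an audit that deters a type covers it. If $p$ covers a type, then $(\min\{1,\chi p_j\})_j$ deters it. Hence

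$$\mathrm{Det}(B)\le\mathrm{Cov}(B)\le\mathrm{Det}(\chi B).$$

No smaller constant can replace $\chi$ for all $m$ and all shapes.

*Proof.* Write $x_S=(\Phi_I-\Phi(S))/\Delta\in[0,r]$. Deterrence means $P_S\ge x_S$ for all $S$, and the singleton cases say that $p$ covers the type.

If $p$ covers the type, Lemma 4.1(i) gives $x_S\le\sum_{j\in S}p_j$. The scaled audit therefore catches $S$ with probability at least $1-e^{-\chi x_S}$. The concave function $1-e^{-\chi x}$ equals $x$ at $0$ and at $r$, so this probability is at least $x_S$.

For sharpness, take one type with $u_+=1$, $\Delta=1/r$, $f(s)=s$ and $h_j(s)=s/m+(s-1/m)^+$. Let $\kappa_j=1$. Then $x_S=r(1-1/m)|S|/m$, so $\mathrm{Cov}(r)=1$. Fix $C<\chi r$, and let $p$ have total at most $C$. The set $S=\{j:p_j\le m^{-1/2}\}$ has at least $m-C\sqrt m$ elements. Thus $x_S\to r$ uniformly in $p$, whereas

$$P_S\le1-\exp\big(-C/(1-m^{-1/2})\big)\longrightarrow1-e^{-C}<r.$$

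So $\mathrm{Det}(C)=0$ for large $m$. ∎

In words, the loss comes from inspections that overlap, and it vanishes as penalties grow. With $\Delta=2u_+$, as in Example 3.1, multiplying the rates by $2\ln2<1.39$ is enough for every shape and any number of channels.

## 6 Computational complexity of audit allocation

*The finite-type problem.* Assume (Lin), fix a classifier, and take $N$ rejected types with values $a_t>0$. Their thresholds are

$$\tau_{j,t}=\big(\min\{\Phi_I(t),u_+\}-g_tc^G_{j,t}/w_j\big)/\Delta_t<1.$$

By [EF, Theorem 4.1], type $t$ refrains from gaming if $p_j\ge\tau_{j,t}$ for all $j$, and we then call it deterred. Otherwise it games on a channel maximizing $\tau_{j,t}-p_j$.

For $\lambda\in[0,1]$, a deterred type contributes $a_t$, and a type gaming on $j$ contributes $\lambda a_tp_j$. The problem $\mathrm{Audit}_\lambda$ maximizes the total subject to $\sum_j\kappa_jp_j\le B$. The problem $\mathrm{Audit}^{\rm cost}_\lambda$ subtracts $\sum_j\kappa_jp_j$ instead. The cases $\lambda=0$ and $\lambda=1$ are the deterrence and outcome objectives of [EF]. All data are rational, and $n$ is the input length.

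Two types share a *gaming technology* if their vectors $(c^G_{j,t})_j$ are proportional. Let $k$ be the number of technologies. It does not depend on the classifier, and $k=1$ when gaming costs are common, as in the statement of [EF, Theorem 5.4].

**Theorem 6.1 (Allocation with few technologies).** The following hold for any number of channels.

(i) $\mathrm{Audit}_0$ with integer values can be solved exactly in time $n^{O(k)}\sum_ta_t$. With arbitrary values, a feasible $(1-\varepsilon)$-approximation takes time $(n/\varepsilon)^{O(1)}n^{O(k)}$.

(ii) If the rates must lie in a finite set $Q$ listed in the input, $\mathrm{Audit}_\lambda^{\rm cost}$ can be solved exactly in time $n^{O(k)}$.

(iii) In time $(n/\varepsilon)^{O(k)}$, one can solve $\mathrm{Audit}^{\rm cost}_\lambda$ to additive error $\varepsilon(\sum_ta_t+\sum_j\kappa_j)$. In the same time, one can come within $\varepsilon\sum_ta_t$ of the optimum of $\mathrm{Audit}_\lambda$ while spending at most $B+\varepsilon\sum_j\kappa_j$.

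*Proof sketch.* Represent each channel by its $k$ prices. We may assume that the channels audited at or below any given rate are cut out by an orthant, which leaves at most $m^k+1$ sets. We sweep through the rates in increasing order. By single crossing, it suffices to remember the choices of two adjacent types in each technology. This gives a path problem in an acyclic graph (Appendix C). ∎

Part (i) with $k=1$ settles the common-technology question raised after [EF, Corollary 6.3]. The next theorem shows that the exponent, and the recourse to approximation, cannot be avoided in general. It also answers the questions on the outcome objective in [EF, Proposition 6.4 and the proof of Proposition 6.5].

**Theorem 6.2 (Matching hardness).**

(i) Under the Exponential Time Hypothesis (ETH), for no rational $\lambda\in[0,1]$ and computable $F$ can $\mathrm{Audit}_\lambda$ with unit values be solved in time $F(k)n^{o(k)}$.

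(ii) For $k=1$, both $\mathrm{Audit}_1$ and $\mathrm{Audit}_1^{\rm cost}$ are NP-hard with unit values. So is $\mathrm{Audit}_0$ when values are written in binary.

*Proof sketch.* For (i), the depth to which each technology is deterred encodes one vertex of a $k$-clique. For the outcome problems in (ii), each gap between consecutive audit rates has exactly two efficient sizes, and choosing among them encodes Subset Sum. The last claim follows from Knapsack. See Appendix C. ∎

## 7 Discussion and Conclusion

The two-stage view of audit design extends well beyond linear costs, and Theorem 5.1 identifies where it stops. Past that boundary, rents still give a sharp deterrence guarantee. Under linear costs, the second stage is tractable when agents use few gaming technologies, however many features are audited.

Some limits remain. We have not proved necessity when every improvable feature is also fakeable. We keep the convention that an accepted gamer counts as an error, even if the gamer partly improved. Finally, our algorithms optimize the audit for a given classifier and do not address the search over classifiers.

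## References

[AKM] E. Arkin, S. Khuller, J. Mitchell. Geometric knapsack problems. *Algorithmica* 10, 1993.

[BP] O. Barndorff-Nielsen, K. Pedersen. Sufficient data reduction and exponential families. *Math. Scand.* 22, 1968.

[Bu] A. Burk (Bergson). Real income, expenditure proportionality, and Frisch's "New methods of measuring marginal utility". *Rev. Econ. Stud.* 4, 1936.

[CDGZ] N. Chen, X. Deng, P. Goldberg, J. Zhang. On revenue maximization with sharp multi-unit demands. arXiv:1210.0203.

[CHK] S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. EC 2007.

[CHKX] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.

[CRTT] S. Chawla, R. Rezvan, Y. Teng, C. Tzamos. Pricing ordered items. arXiv:2106.04704.

[CY] H.-W. Chou, H.-T. Yang. Optimal auditing with shared-evidence in static and strategic settings. arXiv:2612.38814.

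[DYZ] S. Das, F.-Y. Yu, Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085.

[E+] A. Estornell, Y. Chen, S. Das, Y. Liu, Y. Vorobeychik. Incentivizing recourse through auditing in strategic classification. IJCAI 2023.

[EDV] A. Estornell, S. Das, Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. AAAI 2021.

[EF] R. Ebrahimi, M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534.

[GJS] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.

[HMPW] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.

[KR] J. Kleinberg, M. Raghavan. How do classifiers induce agents to invest effort strategically? EC 2019.

[MMH] J. Miller, S. Milli, M. Hardt. Strategic classification is causal modeling in disguise. ICML 2020.

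[MR] M. Mussa, S. Rosen. Monopoly and product quality. *J. Econ. Theory* 18, 1978.

## A Assumption ledger

**Convex, strictly increasing shapes.** These are assumed throughout. Differentiability is not assumed.

**Two channels and an unfakeable improvable feature.** These are used only for (c) ⇒ (a) in Theorem 5.1. With one channel, Lemma 4.2 makes the rent sufficient for all shapes.

**Affordable improvement.** This is needed only in Theorem 5.2. The hard instances in Theorem 6.2 also satisfy it.

**(Lin).** This is used only in Section 6.

## B Firm-side proofs

### B.1 Proof of Theorem 5.1: sufficiency

Under (LinG), the whole faked share can be placed on the cheapest allowed channel. Thus $\Phi(S)=\Phi_I-\max_{j\in S}D_j$ for $S\ne\varnothing$.

Under (Iso), homogeneity gives $f(s)=\Phi_Is^a$ and $h_j(s)=h_j(1)s^{b_j}$. By Lemma 4.1(i), channels with $D_j=0$ can be removed from any $S$ without changing $\Phi(S)$. If $D_j>0$, Lemma 4.1(ii) recovers $h_j(1)$ continuously from $(\Phi_I,D_j)$.

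In both cases, every $\Phi(S)$ is a Borel function of $(\Phi_I,D)$. Initially accepted types are recognized by $\Phi_I=0$. By Lemma 4.2, each type's score is a bounded Borel function of $(\Phi_I,D,\Delta,y,y^I,p)$. Integrating it and subtracting $K(p)$ defines $\Psi$, which proves (b). Since $D$ is continuous in the parameters, (b) implies (c). ∎

### B.2 Proof of Theorem 5.1: necessity

Assume $m\ge2$ and $\mathcal I\not\subseteq\mathcal G$, and let $T$ be sufficient. Choose utility units so that $u_+=2$. We use one-type populations with $\Phi_I=1$, $\Delta=2$, $y=0$, $y^I=1$ and $D\in(0,1)^m$.

*Step 1 (payoffs reveal single and pair prices).* Audit every channel except $j$ at rate $1$, and let $p_j\in(0,1)$. The score is $p_j$ if $2p_j<D_j$, and $1$ if $2p_j>D_j$.

Now also lower the rate of one channel $i\ne j$ to $0$. The score is $p_j$ if $2p_j<\Phi(\{i\})-\Phi(\{i,j\})$, and $0$ under the reverse strict inequality. Hence two types with the same $T$ have the same rents and the same pair prices.

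*Step 2 (rents determine pair prices).* Let $\Xi$ be the set of $\xi=(c^I,\beta)$ with $\Phi_I=1$. It is connected, since it is the image of the positive orthant under $(c^I,\beta)\mapsto(c^I/\Phi_I,\beta)$. By Lemma 4.1(ii), we may use $(\xi,D)\in\Xi\times(0,1)^m$ as continuous coordinates. Write the summary as $T_\xi(D)$.

By Step 1, $T_\xi$ is injective. By invariance of domain, it is a homeomorphism onto an open subset of $\mathbb R^m$. Fix $(\xi,D)$ and a closed ball $\mathcal B$ in that image, centered at $z_0=T_\xi(D)$. For $\xi'$ close to $\xi$, uniform continuity shows that

$$z\longmapsto z_0+z-T_{\xi'}\big(T_\xi^{-1}(z)\big)$$

maps $\mathcal B$ into itself. Brouwer's fixed-point theorem gives $D'$ with $T_{\xi'}(D')=T_\xi(D)$. By Step 1, $D'=D$ and the pair prices agree. So at fixed $D$, the pair prices are locally constant in $\xi$, and hence constant.

Take any two channels and call them $1$ and $2$. We have shown that there is a continuous function $\Theta$ on $(0,1)^2$ such that

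$$\Phi(\{1,2\})=\Theta\big(\Phi(\{1\}),\Phi(\{2\})\big)\tag{1}$$

whenever $f(1)=1$ and both arguments are below $1$.

*Step 3 (a channel of vanishing value).* For a convex increasing function $F$ on $[0,\infty)$, define the saving from adding a cost curve $h$ by

$$R_F(h)=\max_{0\le s\le1}\{F(1)-F(1-s)-h(s)\}.$$

Let $\psi=\psi_1$ and $\psi^*(v)=\sup_{u\ge0}(vu-\psi(u))$. For $\sigma>0$, put $h_\varepsilon(s)=\varepsilon\psi(s/(\sigma\varepsilon))$. Then

$$\lim_{\varepsilon\downarrow0}R_F(h_\varepsilon)/\varepsilon=\psi^*\big(\sigma F'_-(1)\big)\in[0,\infty].\tag{2}$$

To see this, substitute $s=\sigma\varepsilon u$. The quotient $(F(1)-F(1-\sigma\varepsilon u))/\varepsilon$ is at most $\sigma F'_-(1)u$, and converges to this bound for each fixed $u$.

From now on, let $F(x)=\min_{0\le s\le x}\{f(x-s)+h_2(s)\}$ and $V=F(1)=\Phi(\{2\})$. When $V<1$ and $R_f(h_1)>0$, equation (1) reads

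$$R_F(h_1)=\Omega_V\big(R_f(h_1)\big),\qquad \Omega_V(R):=V-\Theta(1-R,V).\tag{3}$$

The function $\Omega_V$ is nondecreasing on $(0,1)$. Indeed, lowering $c_1^G$ weakly raises both savings, and takes $R_f$ through all of $(0,1)$.

We also record a derivative formula. If $s>0$ is optimal for $F(1)$ and $h_2$ is differentiable at $s$, then

$$F'(1)=h_2'(s).\tag{4}$$

This holds because the convex function $\eta\mapsto F(1+\eta)$ lies below $f(1-s)+h_2(s+\eta)$ near $0$, with equality at $0$.

*Step 4 (every gaming shape is a power).* Suppose $\psi=\psi_1$ is nonlinear. Choose $i_0\in\mathcal I\setminus\mathcal G$, set $\beta_{i_0}=1$, and send all other improvement unit costs to infinity. After normalization, $f$ converges uniformly on $[0,1]$ to $\phi_{i_0}/\phi_{i_0}(1)$. By continuity, (1) and (3) hold for this limit. In this step we take it as $f$, so that $\beta_1$ and $\beta_2$ can vary without changing $f$. Put $\mu=f'_-(1)\in(0,\infty)$.

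Fix $\zeta\in(0,1)$, and let $x$ maximize $\zeta\mu x-f(x)$ on $[0,1]$. Then $x<1$. Choose $\beta_2$ so that $\psi_2$ is differentiable at $\beta_2(1-x)$. Then choose $c_2^G$ so that $h_2'(1-x)=\zeta\mu$. Both $f$ and $h_2$ have supporting lines of slope $\zeta\mu$ at the split $(x,1-x)$, so this split is optimal. By (4), $F'(1)=\zeta\mu$. Also $V<1$, since $F\le f$ and $F(1)=f(1)$ would imply $F'(1)\ge\mu$.

Let $J=\{v>0:0<\psi^*(v)<\infty\}$. This is an interval. It has nonempty interior because it contains every $v$ strictly between the initial and limiting slopes of $\psi$. For $v\in J$, take $\sigma=v/\mu$ and $h_1=h_\varepsilon$. Then $R_f(h_\varepsilon)$ is continuous in $\varepsilon$ and asymptotic to $\varepsilon\psi^*(v)$. Equations (2) and (3) give

$$\frac{\psi^*(\zeta v)}{\psi^*(v)}=\lim_{R\downarrow0}\frac{\Omega_V(R)}R=:\gamma(\zeta)\qquad(v\in J).\tag{5}$$

The right side does not depend on $v$.

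We claim that $J=(0,\infty)$. Choose $\zeta$ such that some $v$ and $\zeta v$ both lie in $J$. Then $\gamma(\zeta)>0$, so (5) gives $\zeta J\subseteq J$. Hence $\inf J=0$. Moreover, (5) and monotonicity give a constant $c>0$ with $\Omega_V(R)\ge cR$ on $(0,1)$. Thus $R_F(h_\varepsilon)\ge cR_f(h_\varepsilon)$ for every $\sigma$ and $\varepsilon$. By (2), $\psi^*(\zeta v)\ge c\psi^*(v)$ for all $v>0$. Finiteness therefore passes from $\zeta v$ to $v$, which proves the claim.

Now (5) shows that $\gamma$ is positive, multiplicative and monotone on $(0,1)$. Hence $\gamma(\zeta)=\zeta^{b^*}$ and $\psi^*(v)\propto v^{b^*}$ for some $b^*$. Since $\psi$ is finite everywhere, $\psi^*(v)/v\to\infty$, so $b^*>1$. By conjugate duality, $\psi(u)\propto u^{b^*/(b^*-1)}$. Channel $1$ was arbitrary, so every $\psi_j$ is a power.

*Step 5 (one nonlinear channel determines the honest curve).* If all these powers are linear, (LinG) holds. Otherwise let $\psi_1$ be nonlinear, with conjugate exponent $b^*$, and write $h_2(s)=cs^b$ with $b\ge1$. Let $f$ come from any $\xi\in\Xi$. We show that $f$ on $[0,1]$ does not depend on $\xi$.

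Put $\mu=f'_-(1)$ and

$$V(c)=\min_{0\le s\le1}\{f(1-s)+cs^b\},$$

and let $s(c)$ be a minimizer. When $V(c)<1$, we have $s(c)>0$, and (4) gives $F'(1)=\mu_c:=bc\,s(c)^{b-1}$.

Since $\psi_1$ is a power, every $h_\varepsilon$ can be obtained by changing $c_1^G$ alone. So (2) and (3) apply to this $f$, and give

$$\frac{\mu_c}\mu=\Lambda(V(c)),\qquad\Lambda(V):=\Big(\lim_{R\downarrow0}\Omega_V(R)/R\Big)^{1/b^*}.$$

The function $\Lambda$ is positive on $(0,1)$ and does not depend on $\xi$.

As $c\to0$, the bound $f(1-s(c))\le c$ forces $s(c)\to1$. Since $cs(c)^b\le V(c)\le c$, we get $\mu_c/V(c)\to b$. Hence $\mu=b\lim_{V\downarrow0}V/\Lambda(V)$ does not depend on $\xi$ either. With $M=\mu\Lambda$, we obtain

$$bc\,s(c)^{b-1}=M(V(c))\qquad\text{whenever }V(c)<1.\tag{6}$$

If $b=1$, then by (6) and Lemma 4.1(ii), $V(\cdot)$ takes each value $v\in(0,1)$ exactly at $c=M(v)$. It equals $1$ elsewhere, so it does not depend on $\xi$.

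If $b>1$, the minimizer $s(c)$ is unique and continuous in $c$. It is positive because $h_2'(0)=0<\mu$. By the envelope theorem, $V'(c)=s(c)^b>0$, so $V$ is a $C^1$ diffeomorphism from $(0,\infty)$ onto $(0,1)$. With $e=b/(b-1)>1$, equation (6) becomes $V'=(M(V)/(bc))^e$. Integrating gives

$$\int_{V(c)}^1M(v)^{-e}\,dv=\int_c^\infty(bu)^{-e}\,du<\infty.$$

Since $M>0$, this again determines $V(c)$ independently of $\xi$.

In both cases, $V(c)=\min_{z\in[0,1]}\{f(1-z^{1/b})+cz\}$. The function $z\mapsto f(1-z^{1/b})$ is continuous, convex and nonincreasing. It therefore equals $\sup_{c>0}\{V(c)-cz\}$, which does not depend on $\xi$.

*Step 6 (the improvement shapes are a common power).* By Step 5, $f/f(1)$ equals one function $f_0$ on $[0,1]$ for all parameters. Fix $i\in\mathcal I$ and send the other improvement unit costs to infinity. This gives

$$\phi_i(\beta s)=\phi_i(\beta)f_0(s)\qquad(\beta>0,\ 0\le s\le1).$$

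Thus $f_0$ is multiplicative and increasing, so $f_0(s)=s^a$. Convexity gives $a\ge1$. Taking $\beta=1$, and then $s=1/\beta$ for $\beta>1$, shows that $\phi_i(u)=\phi_i(1)u^a$ for all $u$. This is (Iso). ∎

## C Computational proofs

For a type of technology $\ell$, write its thresholds as

$$\tau_{j,t}=A_t-\alpha_tx_j^\ell,\qquad\alpha_t>0,$$

where the prices $x_j^\ell>0$ are shared within the technology.

### C.1 Proof of Theorem 6.1

Let $Q=\{q_1<\dots<q_R\}\subseteq[0,1]$. An *offer* is a pair $(j,q)\in\mathcal G\times Q$. Type $t$ prefers offers with smaller $\alpha_tx_j^\ell+q$; all preferences below are weak. The *reward* of an offer is $a_t$ if $q\ge\tau_{j,t}$, and $\lambda a_tq$ otherwise. Under a profile $p\in Q^m$, a type contributes the reward of its best offer $(j,p_j)$, with ties resolved toward the higher rate.

Number the $N_\ell$ types of technology $\ell$ by nondecreasing $\alpha_t$. Linearity gives single crossing. If a type prefers an offer to one with a higher rate, so do all earlier types. If it prefers an offer to one with a lower rate, so do all later types. The chosen rates are nondecreasing in the type's index.

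*Step 1 (closed sets).* For $U\subseteq\mathcal G$, let

$$\overline U=\{j:\ x_j^\ell\ge\min_{i\in U}x_i^\ell\text{ for all }\ell\},\qquad\overline\varnothing=\varnothing.$$

Call sets of this form *closed*. There are at most $m^k+1$ of them.

Given $p\in Q^m$, put $U_r=\{j:p_j\le q_r\}$, and define $\bar p\le p$ by $\{j:\bar p_j\le q_r\}=\overline{U_r}$. For every $j$ and $\ell$, some channel $i$ has $x_i^\ell\le x_j^\ell$ and $p_i\le\bar p_j$. So no type gains a strictly better offer under $\bar p$. Its old best offers keep their rates and remain best. Hence $\bar p$ has no smaller value and no larger cost than $p$. We may therefore assume that every $U_r$ is closed.

*Step 2 (the graph).* A node consists of a level $r\in\{0,\dots,R\}$, a closed set $U$, and a record $(i,o,o')$ for each technology. Here $i\in\{0,\dots,N_\ell\}$ counts the types already served. The offers $o,o'$ are assigned to types $i$ and $i+1$, and are omitted for types that do not exist. At level $0$ we require $U=\varnothing$. A node is *valid* if each type named in a record prefers its assigned offer to every offer in $U\times\{q_r\}$. We keep only valid nodes, with two kinds of arcs.

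- An *advance* arc replaces $(r,U)$ by $(r+1,U')$, where $U'\supseteq U$ is closed. It costs $q_{r+1}\sum_{j\in U'\setminus U}\kappa_j$.
- A *serve* arc applies to one record with $o'\in U\times\{q_r\}$. It replaces $(i,o,o')$ by $(i+1,o',o'')$ for any $o''$, and earns the reward of $o'$ for type $i+1$.

Sources have level $0$ and no type served. Sinks have level $R$, $U=\mathcal G$, and every type served. The graph is acyclic and has $((N+1)mR)^{O(k)}$ nodes.

*Step 3 (paths and profiles).* A profile with closed sets $U_r$ gives a source-to-sink path with the same cost and value. We assign each type its chosen offer and serve it at that offer's level. This respects the order of the types because chosen rates are nondecreasing.

Conversely, a source-to-sink path has nested sets $U_r$, which define a profile $p$ of the same cost. Put $\mathcal M_r=U_r\times\{q_r\}$. Fix a technology, and suppose type $i$ is served with $o_i$ at level $r(i)$. Set $r(0)=1$ and $r(N_\ell+1)=R$. Validity shows that type $i$ prefers $o_i$ to all of $\mathcal M_r$ for $r(i-1)\le r\le r(i+1)$.

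For $r>r(i+1)$, use downward induction on $i$. Type $i+1$ prefers $o_{i+1}$ to all of $\mathcal M_r$. By single crossing, so does type $i$, and type $i$ prefers $o_i$ to $o_{i+1}$. Upward induction handles $r<r(i-1)$ in the same way.

So $o_i$ is best in $\bigcup_r\mathcal M_r=\{(j,q):q\in Q,\ q\ge p_j\}$. It must have the form $(j,p_j)$, and it is a best offer under $p$. The value of $p$ is therefore at least the reward of the path. A longest path for reward minus cost proves (ii).

*Step 4 (deterrence).* Let $\lambda=0$, and let $Q$ consist of $0$ and the positive thresholds. Rounding a profile down to $Q$ preserves deterrence. For integer values, compute the least cost of reaching each node with each total reward. This solves $\mathrm{Audit}_0$ in the stated time.

For arbitrary values, guess the largest value $a^*$ deterred at an optimum. Truncate rewards at $a^*$ and round them down to multiples of $\varepsilon a^*/N$. Each path has $N$ serve arcs, so there are $O(N^2/\varepsilon)$ totals. The optimal path loses at most $\varepsilon a^*$, which is at most $\varepsilon$ times the optimum. This proves (i).

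*Step 5 (rounding with catch credit).* Assume that $1/\varepsilon$ is an integer, and let $Q$ be the multiples of $\varepsilon^2$ in $[0,1]$. Given any $p^*$, obtain $p_j$ by rounding $(1-\varepsilon)p_j^*+\varepsilon$ up to $Q$. Then $p_j^*\le p_j\le p_j^*+2\varepsilon$. Deterred types stay deterred, and newly deterred types contribute no less than before.

Suppose a type games on $j$ under $p^*$ and on $i$ under $p$. Its two optimality conditions give

$$p_j^*-p_i^*\le p_j-p_i\le(1-\varepsilon)(p_j^*-p_i^*)+\varepsilon^2.$$

Hence $p_i\ge p_i^*\ge p_j^*-\varepsilon$. The value falls by at most $\varepsilon\sum_ta_t$, and the cost rises by at most $2\varepsilon\sum_j\kappa_j$.

For the cost version, apply (ii). For the capped version, round rewards down to multiples of $\varepsilon\sum_ta_t/N$, and use the table from Step 4 with budget $B+2\varepsilon\sum_j\kappa_j$. Rescaling $\varepsilon$ proves (iii). ∎

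### C.2 Proof of Theorem 6.2(i)

Under ETH, $k$-Clique on graphs with $n_0$ vertices has no $F(k)n_0^{o(k)}$-time algorithm [CHKX]. Take a graph on $\{1,\dots,n_0\}$ with $2\le k\le n_0$.

*Encoding.* We use the standard Sidon sequence $\sigma_v=v+2n_0v^2$, and put $L=\sigma_{n_0}$. For $u\ne v$, the difference $\sigma_u-\sigma_v$ determines $(u,v)$: its residue modulo $2n_0$ gives $u-v$, and the rest gives $u+v$. Let $\Sigma=\{\sigma_v\}_v$, and let $\mathcal E$ be the set of $|\sigma_u-\sigma_v|$ over edges $uv$. With $M=3k^2L^2$, define on $\{0,\dots,L\}$

$$\varphi(x)=2x^2-\mathbf 1\{x\in\mathcal E\},\qquad v(x)=Mx+x^2+\mathbf 1\{x\in\Sigma\}.$$

Put $\kappa_0=\varphi(1)$ and $\kappa_z=\varphi(z+1)-2\varphi(z)+\varphi(z-1)$ for $1\le z<L$. These numbers are positive, and $\varphi(x)=\sum_z\kappa_z(x-z)^+$.

*The instance.* For each technology $a\in\{1,\dots,k\}$ and level $l\in\{1,\dots,L\}$, create $v(l)-v(l-1)$ unit-value types with gap $1$ and honest price $1+l$. Take unit weights, $u_+=L+1$ and $\Delta=2N(L+1)$. There are two kinds of channels.

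- Each technology has a private channel with gaming cost $1$ and inspection cost $M$.
- For each ordered pair $a\ne b$ and each $0\le z<L$, a channel has gaming cost $1+z$ for $a$, gaming cost $1$ for $b$, and inspection cost $\kappa_z$.

All other gaming costs are $L+2$, so those options are never profitable.

An audit deters technology $a$ up to some level $l_a\in\{0,\dots,L\}$. The least rates that achieve these levels are $l_a/\Delta$ on a private channel, and

$$\max\{l_a-z,l_b\}/\Delta=\big(l_b+(l_a-l_b-z)^+\big)/\Delta$$

on channel $(a,b,z)$. Put $M_1=M+(k-1)\sum_z\kappa_z$. The number $U$ of deterred types and the least cost $C/\Delta$ satisfy

$$
\begin{aligned}
U&=M\sum_al_a+\sum_al_a^2+\#\{a:l_a\in\Sigma\},\\
C&=M_1\sum_al_a+\sum_{a<b}\varphi(|l_a-l_b|)\\
&=M_1\sum_al_a+2k\sum_al_a^2-2\Big(\sum_al_a\Big)^2-\#\{a<b:|l_a-l_b|\in\mathcal E\}.
\end{aligned}
$$

A gamer faces a rate below $L/\Delta$, so the total catch credit is below $1/2$. Thus solving $\mathrm{Audit}_\lambda$ reveals the largest affordable $U$.

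*The queries.* For all integers $0\le W\le kL$ and $0\le H\le kL^2$, ask whether some choice of levels has

$$U\ge MW+H+k,\qquad C\le M_1W+2kH-2W^2-\tbinom k2.$$

A clique $\{v_a\}$ gives a positive answer, with $l_a=\sigma_{v_a}$, $W=\sum l_a$ and $H=\sum l_a^2$.

Conversely, suppose both inequalities hold. Since $M>kL^2+k$, the first forces $\sum l_a\ge W$. Since $\varphi\ge0$ and $M_1>2kH$, the second forces $\sum l_a\le W$. With $\sum l_a=W$, the first gives $\sum l_a^2\ge H$ and the second gives $\sum l_a^2\le H$. Both counting terms must then be maximal. So every $l_a$ encodes a vertex, and these vertices form a $k$-clique.

There are polynomially many queries, each of polynomial size and with $k$ technologies. The lower bound follows. ∎

### C.3 Proof of Theorem 6.2(ii)

Any thresholds $A_t-\alpha_tx_j$ with $0<A_t\le1$ and $\alpha_t,x_j>0$ arise from one technology. Take $u_+=\Delta=1$, unit weights, $c_j^G=x_j$, $g_t=\alpha_t$ and $\Phi_I(t)=A_t$.

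We may assume that $p_j$ is a convex nonincreasing function of $x_j$. To see this, replace $p$ by the supremum of all nonincreasing affine functions lying below the points $(x_j,p_j)$. The new rates lie between $0$ and the old ones. Each $\min_j(\alpha_tx_j+p_j)$ is unchanged, and the old minimizers keep their rates. So the value does not fall and the cost does not rise.

*A common gadget.* Take a Subset Sum instance with positive integers $z_1,\dots,z_d$ and target $0<Z\le\sum z_i$. Use channels $0,\dots,d$ with prices $x_0>\dots>x_d$, gaps $\delta_i=x_{i-1}-x_i$, and $x_d=\delta_d$. The gaps are specified below as multiples of a rational $\eta>0$. We choose $\eta$, of polynomial bit length, so that

$$(2d+1)(2d+3)x_0<\tfrac12.\tag{7}$$

Create unit-value *ordinary* types $t=1,\dots,2d+1$ with thresholds $1-tx_j$. All these thresholds exceed $1/2$.

Put $\omega_i=2d+1-2i$ and $s_i=(p_i-p_{i-1})/\delta_i$. Convexity gives $0\le s_1\le\dots\le s_d$. Define the inspection cost

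$$K^\circ(p)=3p_0+2\sum_{j=1}^{d-1}p_j+p_d=(2d+2)p_0+\sum_i\omega_i\delta_is_i.$$

Suppose no ordinary type is deterred. Type $t$ chooses the last channel $i$ with $s_i\le t$, or channel $0$ if there is none. Let $G(s)$ count the ordinary types with $t\ge s$. Their total contribution $U$ satisfies

$$U-K^\circ=-p_0+\sum_i\delta_is_i\big(G(s_i)-\omega_i\big).$$

For $0<s\le2d+1$, we have $s(G(s)-\omega_i)=s(2i+1-\lceil s\rceil)$. This is at most $i(i+1)$, with equality exactly at $s=i$ and $s=i+1$. For other $s\ge0$, the quantity $s(G(s)-\omega_i)$ is nonpositive. Hence

$$U-K^\circ\le\Gamma:=\sum_i i(i+1)\delta_i.\tag{8}$$

Equality holds exactly when $p_0=0$ and $s_i=i+\mathbf 1\{i\in S\}$ for some $S\subseteq\{1,\dots,d\}$. Every such choice is a convex profile with rates at most $(d+1)x_0<1/2$, so it deters no ordinary type.

*The capped problem.* Set $\delta_i=\eta z_i/\omega_i$, and impose $K^\circ\le B:=\sum_ii\omega_i\delta_i+\eta Z$. By (7), $B\le(d+1)(2d-1)x_0<1/2$, so no feasible audit deters anyone. By (8), the value $\Gamma+B$ is reached exactly when (8) is tight and $K^\circ=B$. This is possible exactly when $\sum_{i\in S}z_i=Z$ for some $S$.

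*The cost problem.* Set $\delta_i=\eta z_i$, use the cost $K^\circ+p_d$, and put $P=\sum_ii\delta_i+\eta Z<1/2$. Add one unit-value type with thresholds $P(2-x_j/x_d)$. Its threshold is $P$ on channel $d$ and nonpositive elsewhere. We claim that the objective reaches $1+\Gamma-P$ exactly on positive instances. There are three cases.

- If an ordinary type is deterred, every rate is at least $1-(2d+1)x_0$. The cost coefficients sum to $2d+3$ and there are $2d+2$ types, so (7) makes the objective negative.
- If nobody is deterred, the added type contributes $p_d$. The objective is then at most $\Gamma$.
- If only the added type is deterred, then $p_d\ge P$. The objective is $1+(U-K^\circ)-p_d\le1+\Gamma-P$.

Equality in the last case means that (8) is tight and $p_d=P$. Again, this is possible exactly when $\sum_{i\in S}z_i=Z$ for some $S$.

*Deterrence with binary values.* Take a Knapsack instance with $d$ items, sizes $\kappa_i$, values $a_i$ and capacity $C$. Use channels $j=1,\dots,d$ with $x_j=j$ and inspection costs $\kappa_j$. Put $E=(d+1)^2$ and $q(x)=(d+1-x)^2$. The function $L_i(x)=q(x)-(x-i)^2$ is a decreasing line.

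For each $i$, create a type with thresholds $L_i/E$ and value $1+\sum_ja_j$, and a type with thresholds $(L_i+1)/E$ and value $a_i$. Set $B=(C+\sum_j\kappa_jq(j))/E$. Every optimum deters all types of the first kind, which means $p_j\ge q(j)/E$ for all $j$. The second type for item $i$ is then deterred exactly when $p_i\ge(q(i)+1)/E$, at extra cost $\kappa_i/E$. What remains is the given Knapsack instance. ∎
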